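# Both Ends Against the Middle: Optimal Deterrence of In-Block Sandwich Attacks by Content-Blind Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sandwich attack, an attacker buys an asset before a user's trade and sells it afterwards, gaining an amount $V$ at the user's expense. Chen, Zheng, Li, and Eyal recently showed that under their ordering lottery, PRECEDE, the user can deter the attack by paying a fee. At best this fee is $V/(1+\gamma)$, where $\gamma$ is the fraction of its bid that a reverted transaction pays. When reverting is cheap, the defense costs almost as much as the attack.

We determine the smallest deterring fee that any content-blind ordering rule can offer, for every $0<\gamma\le1$. We consider one user transaction and attacks that must finish within its block. Deterrence must hold whatever else the block contains, and executing transactions cannot read the ordering randomness. The optimal fee is given by the root of a cubic. It equals $V/4$ at $\gamma=1$, half the fee under PRECEDE. As $\gamma\to0$, the user saves $(1+o(1))(2\gamma)^{1/3}V$, whereas PRECEDE saves less than $\gamma V$. We present *BOOKEND*, a rule that attains the bound by sometimes sending high bids to the *back* of the block. It also keeps PRECEDE's best fee for deterring front-running.

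## 1. Introduction

A blockchain executes transactions in the order fixed by an *ordering rule*, and attackers profit from influencing this order [2]. In a *sandwich attack* [3], the *front leg* buys an asset ahead of a user's purchase, and the *back leg* sells it afterwards. A recent study counts 28 million such attacks on Solana alone [4].

Chen et al. [1] proposed to stop ordering attacks by *entry deterrence*. Their rule, PRECEDE, orders transactions by a lottery in which a bid $b$ has weight $b^k$. A transaction that loses the race reverts and still pays $\gamma b$, so a large enough bid by the user makes every attack unprofitable. With the best exponent, deterring a sandwich worth $V$ costs $V/(1+\gamma)$ [1, §6.3, §7]. At the rate they measure on Uniswap V2, the user thus pays 79% of the loss she avoids.

Their argument reduces sandwiching to front-running: a negligible bid lands behind the user, so the back leg is free. This holds whenever small bids go last, but an ordering rule need not put them last. We ask how cheap deterrence can be when the rule is arbitrary.

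We model (§3) *content-blind* rules, which read bids and freely chosen metadata but do not interpret transactions. The user publishes one transaction. The attacker publishes any number, and each decides during execution whether to trade or revert. It sees the part of the block executed before it, but not the ordering randomness. As in [1], an attack earns $V$ only if both legs execute in the user's block. A bid deters if no attack is profitable, whatever unrelated traffic shares the block.

Our answer is the following function of $\gamma\in(0,1]$. Let $z\in(0,1]$ solve

$$\frac{z^3}{1-z+z^2}=\frac{2\gamma}{1+\gamma},\qquad\text{and set}\qquad \varepsilon=\frac{z}{1+z^2},\qquad \beta=\frac{1-\varepsilon}{1+\gamma}. \tag{1}$$

We first show that no content-blind rule deters with a bid below $\beta V$ (§4). The attack that proves this uses just two transactions.

We then present BOOKEND (§5), under which the bid $\beta V$ deters every attack. A user may mark her transaction as *shielded*, and the rule then sends it to the back of the block with probability $\varepsilon$. Higher bids move toward the two ends, and negligible bids land in the middle. The attacker must therefore pay for a front leg without knowing whether a cheap back leg will follow the user. Unmarked transactions are ordered as in PRECEDE and deter front-running at the same cost.

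Against worst-case traffic, deterrence is also the user's best choice under BOOKEND (§6). It nearly halves the cost at the rates measured in [1], and it changes the saving from linear in $\gamma$ to a cube root (§7).

Finally, we examine the assumptions (§8). If transactions can read the ordering randomness, the optimal bid is exactly $V/(1+3\gamma)$. If one attack can collect $V$ from each of four users, no content-blind rule protects them all for less than $V$ each. If the back leg can wait for a later block at no loss, PRECEDE cannot be improved.

Our contributions are thus (1) a lower bound for all content-blind rules; (2) a rule that matches it at every $\gamma\in(0,1]$; (3) a proof that deterrence minimizes the user's worst-case loss under this rule; and (4) bounds for readable randomness and for several victims.

## 2. Related Work

The closest work is that of Chen et al. [1]. We take from it the principle of entry deterrence, the fee model, and the success condition for a sandwich, which it attributes to Tumas and Malhotra [5]. It analyzes power-weighted lotteries and gives no bound for other rules. We know of no earlier content-blind rule that deters sandwiches for less than $V/(1+\gamma)$ in this fee model.

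Other defenses also randomize the order. Alpos et al. [6] permute transactions and split them into chunks, and Siddiqui et al. [7] combine random ordering with delayed execution. Gogol et al. [8] study the success probability of sandwiches under private mempools. These works analyze particular ordering policies, whereas we optimize over all content-blind ones.

A second line of work uses or hides the content of a trade. Heimbach and Wattenhofer [9] tune the user's slippage tolerance. Ferreira and Parkes [10] design sequencing rules that inspect the trades. Lin et al. [11] determine how much a private mempool may leak before sandwiches become profitable. We take $V$ as given and keep contents public.

Zhu et al. [12] study how fees on reverted transactions affect priority auctions. Mazorra et al. [13] study spam by competing back-runners. Neither concerns deterrence of a two-legged attack.

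BOOKEND uses two known lotteries. Unmarked transactions follow PRECEDE, which implements a Tullock contest [14] by weighted sampling [15]. Shielded transactions at the same end compare as in the two-player serial contest of Alcalde and Dahm [16]. Our contribution is the random choice of end and the calibration that makes it optimal.

## 3. Model

We describe the blockchain (§3.1), the attacks (§3.2), and the goal (§3.3).

### 3.1 Participants and Blockchain

A transaction consists of a *label* and a program. The label holds a positive bid and a *tag*, which stands for any other data the ordering rule reads. Anyone can use any label.

A *content-blind rule* maps each finite list of labels to a random order, and permuting the list permutes the output distribution accordingly. Transactions with equal labels are therefore exchangeable. The rule need not favor higher bids, and the relative order of two transactions may depend on the rest of the block. All rules below are content-blind.

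The user publishes one transaction $U$. The block also contains *traffic*, a finite list of other transactions that do not affect the value of the attack. The attacker sees $U$ and the traffic before she publishes. Every published transaction enters the block, and the rule draws its randomness afterwards.

### 3.2 Attacks and Fees

An *attack* is a finite set of transactions. When one of them executes, it sees the transactions executed before it and chooses to *act* (buy or sell) or to *revert*. It cannot read the rule's randomness. A transaction with bid $x$ pays $x$ if it acts and $\gamma x$ if it reverts, where $0<\gamma\le1$ is the *losing-fee rate*.

The attack *succeeds* if one of its transactions acts before $U$ and another acts after $U$ in the block. Its *revenue* is $V\cdot\Pr[\text{success}]$ minus its expected fees. An unfinished attack earns nothing and costs only its fees.

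### 3.3 Goal

The user does not know the traffic when she publishes.

**Definition 1 (Deterrence).** A label *deters sandwiches of value $V$* if, when $U$ carries it, no attack has positive revenue in any traffic.

We seek the smallest deterring bid over all rules. The left side of the cubic equation in (1) increases from $0$ to $1$ on $(0,1]$, so $z$ is unique. We write

$$a=1-\varepsilon,\qquad \theta=\frac{z^2}{1+z^2}.$$

Then $a\ge\frac12$, $\varepsilon^2=\theta(1-\theta)$, and $a-\theta z=1-z$. Equation (1) says that $\theta z/a=2\gamma/(1+\gamma)$. Since $(1+\gamma)\beta=a$, it follows that

$$\gamma\beta=\frac{\theta z}{2},\qquad (1-\gamma)\beta=1-z. \tag{2}$$

## 4. Lower Bound

We describe an attack that applies to every rule (§4.1) and derive the bound from it (§4.2).

### 4.1 The Copy Attack

Let the user bid $b\le V$. The attacker publishes a *copy* $C$ with the user's label, and a *dust* transaction $D$ with a tiny bid $\eta$. The traffic consists of $n-2$ further transactions with the user's label. Of these $n$ equally labeled transactions, let $\mu$ be the expected fraction that the rule places after $D$.

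The dust always acts, and the copy supplies the other leg. It sells if $D$ and then $U$ have already executed. It buys if neither has executed and it finds itself early enough among the $n$ transactions.

**Lemma 1 (Copy attack).** Let $t=V-(1-\gamma)b$. For every rule, every $n\ge2$, and every $\eta>0$, the copy attack can be chosen to have revenue at least

$$\frac{(t-\mu V)_+^2}{2t}+\frac{t\mu^2}{2}-\gamma b-\eta-\frac{2V}{n},$$

where $y_+=\max\{y,0\}$.

The first term comes from buying with the copy, and the second from selling with it. Changing $\mu$ trades one against the other. Appendix A gives the proof.

### 4.2 The Smallest Deterring Bid

**Theorem 1 (Lower bound).** Let $0<\gamma\le1$. Under every content-blind rule, a label that deters sandwiches of value $V$ has bid at least $\beta V$.

*Proof.* Since $\beta<1$, we may assume $b\le V$. By Cauchy–Schwarz,

$$\bigl((t-\mu V)_+^2+t^2\mu^2\bigr)(t^2+V^2)\ \ge\ \bigl(t(t-\mu V)_++t\mu V\bigr)^2\ \ge\ t^4 .$$

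So the first two terms in Lemma 1 sum to at least $t^3/(2(t^2+V^2))$, whatever $\mu$ is. Letting $n\to\infty$ and $\eta\to0$, deterrence requires

$$\frac{t^3}{2(t^2+V^2)}-\gamma b\ \le\ 0. \tag{3}$$

The left side is strictly decreasing in $b$. At $b=\beta V$, Equation (2) gives $t=zV$, and the left side equals $V(\theta z/2-\gamma\beta)=0$. ∎

The same lemma explains PRECEDE's cost. Say that a rule *puts dust last* if, for each label and each $n$, we have $\mu\to0$ as $\eta\to0$. PRECEDE does so for every exponent, as does ordering by descending bid. Lemma 1 then requires $t/2\le\gamma b$, which gives the following.

**Corollary 1.** A rule that puts dust last cannot deter sandwiches of value $V$ with a bid below $V/(1+\gamma)$.

## 5. BOOKEND

We explain the design (§5.1), state the rule (§5.2), and show that it deters sandwiches (§5.3) and front-running (§5.4).

### 5.1 Design Intuition

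Suppose the user goes behind the dust with a small probability $\varepsilon$. An attacker who buys at the front now wastes that leg with probability about $\varepsilon$. The user can therefore lower her bid by about $\varepsilon V$.

The attacker may instead buy with dust and sell at the back. For this, both the user and the copy must land at the back, in the right order, which has probability $\varepsilon^2/2$. A success nets about $\varepsilon V$, and a failure costs about $\gamma V$. This attack stays unprofitable until $\varepsilon^3\approx2\gamma$, which explains the cube root.

It remains to rule out other bids and larger attacks. We choose the randomness at each end so that matching the user's bid gives the attacker her best return per unit bid. This requires a different exponent at each end.

### 5.2 Ordering Protocol

BOOKEND has two tags, *plain* and *shielded*. It splits PRECEDE's revenue-optimal exponent $k$ between the front and the back:

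$$k=1+\frac1\gamma,\qquad k_B=\frac1z,\qquad k_F=k-k_B .$$

Each transaction receives a *side* and a *depth*. A smaller depth places it nearer to its end of the block.

> **Algorithm 1: BOOKEND ordering function**
>
> 1. For each transaction, with bid $b$, draw independent uniform $r,r'\in(0,1)$.
>    - If it is plain, put it at the front with depth $(\ln(1/r))^{1/k}/b$.
>    - If it is shielded and $r'>\varepsilon$, put it at the front with depth $(ar/\theta)^{1/k_F}/b$.
>    - If it is shielded and $r'\le\varepsilon$, put it at the back with depth $r^{1/k_B}/b$.
> 2. Output the front transactions by increasing depth, then the back transactions by decreasing depth.

As in [1], the draws can be derived by hashing each transaction with a random beacon. The beacon must not be exposed to programs while the block executes. The rule needs one sort and does not use $V$. The relative order of two transactions does not depend on any others, and on plain transactions the rule is PRECEDE with exponent $k$.

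### 5.3 Deterring Sandwiches

**Theorem 2 (Optimal deterrence).** Let $0<\gamma\le1$. Under BOOKEND, the shielded label with bid $\beta V$ deters sandwiches of value $V$.

The difficulty is that the attacker's transactions can coordinate and learn as the block executes. However, until $U$ appears, they learn nothing about its position except that it has not yet appeared. We use this to bound the revenue by a sum with one term per transaction, and we show that every term is non-positive. Appendix B gives the proof.

Theorems 1 and 2 together show that the smallest deterring bid over all content-blind rules is exactly $\beta V$.

### 5.4 Deterring Front-Running

One rule must order all transactions, including those in the races studied in [1]. In a race, the first competing transaction earns $R$ and pays its bid, and every other one pays the fraction $\gamma$ of its bid. The shielded tag gives a front-runner a new option, but it does not help her.

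**Theorem 3 (No cost to races).** Let $0<\gamma\le1$. Under BOOKEND, if the user enters a race with a plain bid of $R/(1+\gamma)$, no set of competing transactions has positive expected revenue.

This is the smallest deterring bid that PRECEDE achieves with any exponent [1, §6.3]. Appendix C gives the proof.

## 6. Game-Theoretic Analysis

The user might prefer to bid less and tolerate some attacks. Consider the two-step game in which she picks a label and the attacker responds. Her trade executes whether or not it is sandwiched, so her expected *loss* is $b+V\Pr[\text{success}]$. With the label of Theorem 2, abstaining is a best response for the attacker in any traffic, and the loss is then $\beta V$. A higher bid loses more. So does a lower one, in the worst case.

**Theorem 4 (Underbidding does not pay).** Let $0<\gamma\le1$, and let the user choose either tag and a bid $b<\beta V$ under BOOKEND. Then there are traffic and a profitable attack such that every attack at least as profitable in this traffic gives the user a loss above $\beta V$.

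Theorems 2 and 3 bound the fees an attacker must pay per unit of success probability. A high revenue is therefore possible only with a high success probability, and it suffices to exhibit one attack with high revenue. Appendix D gives the proof.

Theorem 4 concerns the two-step game with worst-case traffic. We do not extend to BOOKEND the multi-step equilibrium of [1], nor its result that merging bids is always weakly beneficial. Theorems 2 and 3 do show that spam is unprofitable against a deterring user.

## 7. Parameter Selection and User Cost

BOOKEND costs $1-\varepsilon$ times PRECEDE's best cost. At $\gamma=1$ this factor is $\frac12$. As $\gamma\to0$, Equation (1) gives $\varepsilon\sim z\sim(2\gamma)^{1/3}$, so the user saves

$$(1-\beta)V=\frac{\gamma+\varepsilon}{1+\gamma}\,V\ \sim\ (2\gamma)^{1/3}V .$$

PRECEDE saves at most $\gamma V/(1+\gamma)$, so the ratio of the savings is unbounded. Table 1 lists the costs, including those at the two Uniswap rates used in [1].

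**Table 1.** Deterring bid as a fraction of $V$, with each rule tuned to $\gamma$.

| $\gamma$ | PRECEDE | Optimum with readable randomness (§8.1) | Optimum (BOOKEND) |
|---|---|---|---|
| 0.01 | 0.990 | 0.971 | 0.755 |
| 0.1 | 0.909 | 0.769 | 0.539 |
| 0.259 (V2) | 0.794 | 0.563 | 0.424 |
| 0.867 (V3) | 0.536 | 0.278 | 0.268 |
| 1 | 0.500 | 0.250 | 0.250 |

A designer facing several rates can tune BOOKEND to the smallest one. A larger rate only raises the attacker's fees, so the same bid still deters. Tuning to $\gamma=0.259$ protects both V2 and V3 for $0.424V$. The single exponent chosen in [1] costs $0.830V$ on V2 and $0.555V$ on V3.

## 8. Limits of Sandwich Resistance

We consider attackers who read the randomness (§8.1), target several users (§8.2), or trade across blocks (§8.3).

### 8.1 Readable Randomness

If programs can read the beacon, they can compute the whole order and never waste a leg. Using both ends still helps, but the saving is again linear in $\gamma$.

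**Proposition 1.** Let $0<\gamma\le1$, and suppose each attack transaction knows the entire order when it executes. Then the smallest deterring bid over all content-blind rules is $V/(1+3\gamma)$.

### 8.2 Several Victims

One pair of legs can enclose several trades [4]. Suppose that $m$ users each publish one transaction, and the attacker earns $V$ for every one that lies between two of her acting transactions.

**Proposition 2.** Let $0<\gamma\le1$. Under every content-blind rule, if no attack on the $m$ users is profitable in any traffic, their average bid is at least $mV/4$. Under BOOKEND, shielded bids of $\beta mV$ suffice.

The two bounds coincide at $\gamma=1$. With four or more such victims, the users together pay at least their whole potential loss under every rule. Appendix E proves both propositions.

### 8.3 Cross-Block Attacks

Our gain relies on an unfinished attack earning nothing. Cross-block sandwiches do occur [4]. If the attacker can sell in a later block at no loss, preceding the user is enough. A single copy then earns $(V-(1+\gamma)b)/2$ under every rule, so no bid below $V/(1+\gamma)$ deters. In such a market the shielded tag is unsafe, because dust precedes it with probability at least $\varepsilon$. The user should choose the plain tag, which protects her by Theorem 3.

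## 9. Conclusion

For a single user transaction, an in-block sandwich is strictly cheaper to deter than a front-run of the same value. With hidden ordering randomness and arbitrary traffic, its exact cost over all content-blind rules is $\beta V$. Reaching this cost requires giving up the convention that small bids go last. BOOKEND does so with one optional tag, without raising the bid that deters front-running.

## Appendix A. Proof of Lemma 1

Rank the $n$ equally labeled transactions from $0$ (last) to $n-1$ (first). Let $K$ be the number of them after $D$, so that $\mathbb E K=\mu n$. Let $i$ be the rank of $U$ and $j$ the rank of $C$. By exchangeability, $(i,j)$ is uniform over the $n(n-1)$ pairs of distinct ranks and is independent of $K$.

The copy learns $j$ from the executed prefix. It acts in two disjoint cases:

- **Buy:** neither $U$ nor $D$ has executed, and $tj>\mu Vn$.
- **Sell:** $D$ and then $U$ have executed.

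The attack always pays $\gamma b+\eta$. It pays a further $(1-\gamma)b=V-t$ when $C$ acts.

*Buying.* Fix $j$ with $tj>\mu Vn$, and fix $K$. If $K>j$, then $D$ precedes $C$, and $C$ does not buy. If $K\le j$, then $C$ buys for the $j$ values $i<j$, and the attack succeeds for the $j-K$ values with $K\le i<j$. Summed over $i$, the net gain is

$$\mathbf 1\{K\le j\}\bigl(V(j-K)-(V-t)j\bigr)=\mathbf 1\{K\le j\}(tj-VK)\ \ge\ tj-VK .$$

The inequality holds because $t\le V$ makes $tj-VK$ negative when $K>j$. Taking expectations, buying contributes at least

$$\frac1{n(n-1)}\sum_{j=0}^{n-1}(tj-\mu Vn)_+\ \ge\ \int_0^1(ty-\mu V)_+\,dy-\frac tn\ =\ \frac{(t-\mu V)_+^2}{2t}-\frac tn .$$

*Selling.* The copy sells when $j<i<K$. The attack then succeeds, for a net gain of $t$. By Jensen's inequality, this contributes

$$t\cdot\frac{\mathbb E[K(K-1)]}{2n(n-1)}\ \ge\ \frac{t\mu^2}{2}-\frac{t}{2n}.$$

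Adding the two contributions and using $t\le V$ proves the lemma. ∎

## Appendix B. Proof of Theorem 2

Scaling all bids by a common factor does not change the order. We therefore let the user bid $1$, so that $V=\rho:=1/\beta$. Put $w=1-\gamma$ and $t=\rho-w$. Equation (2) gives

$$a\rho=1+\gamma,\qquad t=z\rho,\qquad \theta t=2\gamma,\qquad \frac wt=\frac1z-1 . \tag{4}$$

It also gives $\beta=1-z+\theta z/2$, and hence

$$\frac\gamma z=\frac{\theta}{2\beta}=\frac{z^2}{z^3+2(1-z)(1+z^2)}\le1 . \tag{5}$$

Thus $1\le k_F\le k$. For a bid $x>0$, define

$$A(x)=1+\gamma-wx,\qquad T(x)=\rho-wx=A(x)+t-2\gamma .$$

Note that $t-2\gamma=\varepsilon\rho>0$. By Algorithm 1, a shielded transaction with bid $x$ satisfies

$$\Pr[\text{front, with depth at most } d]=\min\{a,\ \theta(xd)^{k_F}\}. \tag{6}$$

Step 1 proves two inequalities. Step 2 splits the revenue among the attack transactions, and Step 3 bounds each part.

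*Step 1: Two inequalities.* We claim that

$$x^{k_B-1}\,T(x)\le t\qquad\text{for all }x>0, \tag{7}$$

$$x^{k_F-1}\,\frac{A(x)^2}{2T(x)}\le\theta\gamma\qquad\text{whenever }A(x)>0. \tag{8}$$

Both hold with equality at $x=1$, since $A(1)=2\gamma$ and $T(1)=t$.

Where $T>0$, the derivative of the logarithm of the left side of (7) with respect to $\ln x$ is $k_B-1-wx/T$. This is non-increasing in $x$ and vanishes at $x=1$ by (4). So $x=1$ is a maximum.

For (8), the corresponding derivative is

$$k_F-1-\frac{wx}{A}\Bigl(2-\frac AT\Bigr).$$

Both $wx/A$ and $2-A/T=1+\varepsilon\rho/T$ are non-negative and non-decreasing, so the derivative is non-increasing. At $x=1$ it equals $\frac1\gamma-\frac1z-\frac w\gamma+\frac wt=0$. So $x=1$ is again a maximum.

*Step 2: Splitting the revenue.* Fix the traffic and an attack with bids $x_i$. Let $\omega$ consist of all randomness except the side and depth of $U$. Then $\omega$ determines the order of the other transactions. It also determines what each of them does if it precedes $U$, since the prefix it sees is then fixed.

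Let $i^*$ be the earliest attack transaction at the front that would act if it preceded $U$, if one exists. It is a function of $\omega$. Three facts follow.

- Whenever $i^*$ precedes $U$, it acts and pays $wx_{i^*}$ on top of $\gamma x_{i^*}$.
- If $U$ is at the front, success requires that $i^*$ exists and precedes $U$.
- If $U$ is at the back, success requires that some transaction $i$ behind $U$ acts. This $i$ is at the back, so $i\ne i^*$, and it pays an extra $wx_i$.

For a front transaction $i$ of depth $d_i$, let $s_i$ be the probability, given $\omega$, that $U$ precedes it. By (6), $s_i=\min\{a,\theta d_i^{k_F}\}$. Given $\omega$, the first two facts contribute to the revenue at most

$$\rho(a-s_i)-wx_i(1-s_i)=A(x_i)-s_iT(x_i),\qquad i=i^*, \tag{9}$$

and nothing if $i^*$ does not exist. We bound (9) by the sum of its positive parts over all front transactions of the attack. We treat the third fact by a union bound. The revenue is then at most $\sum_i(F_i+B_i-\gamma x_i)$, where

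$$F_i=\mathbb E\bigl[\mathbf 1\{i\text{ at the front}\}\,(A(x_i)-s_iT(x_i))_+\bigr],$$

$$B_i=T(x_i)_+\Pr[U\text{ at the back and }i\text{ after }U].$$

*Step 3: Bounding each transaction.* Fix $i$ and drop the index. We show that $F+B\le\gamma x$.

Since $a-s\le a(1-s)$, the expression (9) is at most $(1-s)A$. So $F=0$ if $A\le0$. Otherwise $0<A/T\le a$, and

$$F=T\int_0^{A/T}\Pr[\text{front},\ s\le\sigma]\,d\sigma .$$

For $\sigma<a$, the condition $s\le\sigma$ means that the depth is at most $d_\sigma=(\sigma/\theta)^{1/k_F}$.

Suppose the transaction is shielded. By (6), the integrand is at most $x^{k_F}\sigma$, so (8) gives

$$F\le x^{k_F}\frac{A^2}{2T}\le\theta\gamma x .$$

The transaction and $U$ are both at the back with probability $\varepsilon^2$. Given this, it follows $U$ with probability $\Pr[r<x^{k_B}r_U]\le x^{k_B}/2$, where $r$ and $r_U$ are their draws. By (7) and (4),

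$$B\le\frac{\varepsilon^2tx}{2}=\frac{\theta(1-\theta)tx}{2}=(1-\theta)\gamma x .$$

Hence $F+B\le\gamma x$.

Suppose the transaction is plain. Then $B=0$. Since $k_F\le k$, the integrand is

$$1-e^{-(xd_\sigma)^k}\le\min\{1,(xd_\sigma)^k\}\le(xd_\sigma)^{k_F}=\frac{x^{k_F}\sigma}{\theta}.$$

So (8) gives $F\le\gamma x$. ∎

## Appendix C. Proof of Theorem 3

We keep the notation of Appendix B. Let the user bid $1$, so that $R=1+\gamma$. A transaction with bid $x$ always pays $\gamma x$. It gains a further $R-wx=A(x)$ if it wins, which requires preceding $U$. It therefore suffices to show, for either tag and every $x$ with $A=A(x)>0$, that the probability $q$ of preceding $U$ satisfies

$$qA\le\gamma x. \tag{10}$$

For a plain transaction, $q=x^k/(1+x^k)$, and (10) is equivalent to $x^{1/\gamma}(1+\gamma-x)\le\gamma$. The left side is maximized at $x=1$, where it equals $\gamma$. This case is also in [1, Lemma 1].

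For a shielded transaction, the user's depth is $\xi^{1/k}$, where $\xi$ is exponential with mean $1$. Jensen's inequality gives $\mathbb E\,\xi^{k_F/k}\le1$. So by (6), $q\le\min\{a,\theta x^{k_F}\}$.

If $aA\le\gamma x$, we are done. Otherwise $A\ge\gamma/a$. This is immediate for $x\ge1$, and for $x<1$ it follows from $A\ge2\gamma$ and $a\ge\frac12$. Therefore

$$\frac TA=1+\frac{t-2\gamma}{A}\le1-2a+\frac{at}{\gamma}\le\frac{2a}{\theta}.$$

By (8),

$$qA\le\theta x^{k_F}A\le2\theta^2\gamma x\,\frac TA\le4a\theta\gamma x .$$

Finally, $4a\theta=(1-z+z^2)\cdot 4z^2/(1+z^2)^2\le1$. ∎

## Appendix D. Proof of Theorem 4

We keep the notation of Appendix B and let the user bid $1$. The hypothesis becomes $V>\rho$. Her loss exceeds $\beta V$ exactly when the success probability $p$ exceeds $\beta-1/V$.

Each attack below includes a plain dust transaction that always acts. As its bid tends to $0$, it lands between the other front transactions and the back transactions with probability tending to $1$. We compute in this limit. The resulting revenue inequalities are strict, so they also hold for a small positive bid.

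**Shielded user.** By Theorem 2, an attack with success probability $p$ pays at least $p\rho$ in expected fees. Its revenue is thus at most $p(V-\rho)$. It suffices to find an attack whose revenue exceeds

$$\Theta=(\beta-1/V)(V-\rho)=\beta V-2+\rho/V>0 .$$

First take the attack of Appendix A, with its buying threshold set for the value $\rho$. Let $n\to\infty$, and let $\eta\to0$ fast enough that $K/n\to\varepsilon$ in probability. The threshold on $j/n$ tends to $\varepsilon\rho/t=1-\theta\ge\varepsilon$. The success probability therefore tends to

$$p^*=\int_{1-\theta}^1(y-\varepsilon)\,dy+\frac{\varepsilon^2}2=\theta\Bigl(\frac32-\theta-\varepsilon\Bigr).$$

At value $\rho$, the limiting revenue is at least the left side of (3), which is $0$. At value $V$, it is thus at least $p^*(V-\rho)$. Define

$$c=p^*\rho=\frac\gamma z\Bigl(1+\frac{2(1-z)}{1+z^2}\Bigr)\ge\gamma .$$

If $c>1-\rho/V$, then $p^*>\beta-1/V$, and this attack suffices for large $n$.

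Otherwise $c<1$ and $\Theta\le\beta V-(1+c)$. It then suffices to find an attack with $p>\beta$ and expected fees at most $1+c$. We use empty traffic and distinguish two cases.

*Case 1: $z\ge3/4$.* Publish two shielded copies. A copy acts if it is first in the block, or if the dust and then $U$ have executed. The attack succeeds unless $U$ is first or last, so

$$p=1-\frac{1-\varepsilon^3}3-\frac{1-a^3}3\ge\frac5{12}.$$

Since $\theta\le z/2$, we have $\beta=1-z+\theta z/2\le(1-z/2)^2\le\frac{25}{64}<\frac5{12}$. The expected number of acting copies is at most $\frac23+\varepsilon^2<1$. So the fees are at most $2\gamma+w=1+\gamma\le1+c$.

*Case 2: $z<3/4$.* Publish a plain transaction with bid $x=1+c$ that always acts. Its depth is $\xi^{1/k}/x$. By (6) and Jensen's inequality, $p\ge a-\theta x^{-k_F}$. Since $a-\beta=\theta z/2$, it suffices to show that $x^{k_F}>2/z$.

Write $u=1-z$. Since $zu\le\frac14$, we have $(z^3+2u)^2\ge8z^3u\ge16z^4u^2$, so $z^3+2u\ge4z^2u$. By (5), this gives $\gamma u/z\le\frac16$. Hence $\gamma k_F=1-\gamma u/z\ge\frac56$. Also $1+2u/(1+z^2)\ge\frac{33}{25}$ for $z\le\frac34$. Together these give $k_Fc\ge1.1/z$. Using $1+c\ge2^c$ for $c\in[0,1]$ and $e^y\ge ey$,

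$$x^{k_F}\ge2^{1.1/z}\ge\frac{1.1\,e\ln2}{z}>\frac2z .$$

**Plain user.** Success requires an acting transaction before $U$. By (10), no attack would be profitable at value $1+\gamma$. So an attack with success probability $p$ pays at least $p(1+\gamma)$. It suffices to find an attack whose revenue exceeds

$$\Theta'=(\beta-1/V)(V-1-\gamma)=\beta V-1-a+(1+\gamma)/V>0 .$$

A plain copy that acts only if it precedes $U$ earns $(V-1-\gamma)/2$. This suffices if $\beta-1/V<\frac12$.

Otherwise $(1+\gamma)/V\le a-(1+\gamma)/2$, so $\Theta'<\beta V-\frac32$. Publish a plain transaction with bid $\frac32$ that always acts. Its odds of preceding $U$ are $(3/2)^k\ge e\ln(3/2)\,k>1/\gamma$. Hence $p>1/(1+\gamma)>\beta$, and the revenue exceeds $\beta V-\frac32$. ∎

## Appendix E. Proofs of Propositions 1 and 2

Both lower bounds use the same block. For each user $j\le m$, it contains a class of $n$ transactions with her label. The class includes her transaction $U_j$ and one other designated transaction $C_j$. The block also contains a dust transaction $D$ with bid $\eta$ that always acts.

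Let $S_{ij}$ be the probability that $U_j$ lies between $C_i$ and $D$. Let $f_j$ be the fraction of class $j$ placed after $D$. By exchangeability within classes, $S_{ij}+S_{ji}$ is the probability that $C_i$ and $U_j$ lie on the same side of $D$. For $i\ne j$ this equals $\mathbb E[f_if_j+(1-f_i)(1-f_j)]$. For $i=j$ it is at least that expression minus $1/n$. Summing,

$$2\sum_{i,j}S_{ij}\ \ge\ \mathbb E\Bigl[\Bigl(\sum_jf_j\Bigr)^2+\Bigl(m-\sum_jf_j\Bigr)^2\Bigr]-\frac mn\ \ge\ \frac{m^2}2-\frac mn . \tag{11}$$

*Proof of Proposition 1.* Take $m=1$ and a bid $b\le V$. The attacker owns $C_1$ and $D$, and $C_1$ acts exactly when $U_1$ lies between them. Her revenue is $S_{11}(V-(1-\gamma)b)-\gamma b-\eta$. By (11), as $n\to\infty$ and $\eta\to0$, deterrence requires $V-(1-\gamma)b\le4\gamma b$. That is, $b\ge V/(1+3\gamma)$.

For the matching rule, give each transaction an independent uniform side and the depth $r^{1/\kappa}/b$, where $\kappa=(1+3\gamma)/(4\gamma)$. Sort as in Algorithm 1. Let the user bid $1$, so that $V=1+3\gamma$. Success requires an acting transaction on her side with a smaller depth. A transaction with bid $x$ is so placed with probability at most $x^\kappa/4$. The revenue is therefore at most

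$$\sum_i\Bigl(\tfrac14x_i^\kappa\,\bigl(V-(1-\gamma)x_i\bigr)_+-\gamma x_i\Bigr).$$

Each term is non-positive, because $x^{\kappa-1}(V-(1-\gamma)x)$ is maximized at $x=1$, where it equals $4\gamma$. ∎

*Proof of Proposition 2.* For each $i$, let the attacker own $C_i$ and $D$, both always acting, and treat the remaining non-user transactions as traffic. The labels in the block do not depend on $i$. This attack is unprofitable only if user $i$'s bid satisfies $b_i+\eta\ge V\sum_jS_{ij}$. Summing over $i$ and using (11), with $n\to\infty$ and $\eta\to0$, gives $\sum_ib_i\ge m^2V/4$.

Now let every user place a shielded bid of $\beta mV$ under BOOKEND. Suppose an attack encloses user $j$ with probability $p_j$. Apply Theorem 2 to user $j$ with value $mV$, treating the other users as traffic. It shows that the expected fees are at least $mVp_j$. Averaging over $j$, the fees are at least $V\sum_jp_j$, which is the attacker's expected gain. ∎
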